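\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,framed,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Cond}{\texttt{Cond}}
\newcommand{\PCond}{\texttt{PCond}}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\Yes}{\Pi_{\mathsf{Yes}}}
\newcommand{\No}{\Pi_{\mathsf{No}}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tOm}{\widetilde{\Omega}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\dist}{dist}

\title{The Cost Of Verifying General Distribution Properties\\ With Conditional Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
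\maketitle

\begin{abstract}
Biswas, Bun, Canonne and Sivakumar (ITCS 2026) showed that every label-invariant property of distributions over a domain of size $N$ has an interactive proof with polylogarithmically many pairwise conditional queries and $\tO(\sqrt N)$ communication. We ask what conditional queries achieve for \emph{general} properties, assuming only that the property can be approximately decided in $\NC$ from the full list of probabilities.

For public-coin protocols we determine the answer. With $q$ queries the optimal communication is $\widetilde\Theta(N/\sqrt q)$, up to the point where the two costs meet, so the optimal total cost is $\widetilde\Theta(N^{2/3})$. The upper bound uses only pairwise queries. The lower bound is unconditional, holds for an explicit property, and allows conditioning on arbitrary sets and any number of rounds. It also covers private-coin verifiers whose messages depend on up to $\sqrt q$ oracle answers. For completely unrestricted verifiers, it shows that polylogarithmically many queries force nearly linear communication. Its main ingredient is a new random restriction lemma for min--max formulas with Lipschitz inputs.
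\end{abstract}

\tableofcontents

\section{Introduction}

In an interactive proof for distribution testing \cite{CG18}, a verifier with limited access to a distribution $\D$ over $[N]$ is helped by a prover who knows $\D$ but may lie about it. If the verifier can only draw samples, then even uniformity costs $\Omega(\sqrt N)$ of them. Biswas, Bun, Canonne and Sivakumar \cite{BBCS26} got around this bound by letting the verifier ask for samples conditioned on a pair of points ($\PCond$ queries). With such queries, they verify every label-invariant property using $\polylog N$ queries and $\tO(\sqrt N)$ communication. They close by observing how little is known about the communication that verification requires.

Label-invariance is a strong restriction. It excludes claims that depend on what the domain elements are, such as the claim that the data does or does not fit a family of models. A label-invariant property is essentially determined by a histogram with $O(\log N)$ entries, while a general property can depend on all $N$ probabilities. Two approaches to statistically sound proofs for general properties are known. The prover can send all of $\D$, which the verifier checks with an identity tester \cite{CG18,Nar21}. Or, if the property can be decided in low depth, the protocol of Herman and Rothblum \cite{HR24} uses $N^{1-\Omega(1)}$ ordinary samples and communication. This leaves the following question.

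\begin{framed}
\noindent\emph{How much communication is needed to verify a general distribution property with $q$ conditional queries?}
\end{framed}

\subsection{Our Results}

We consider properties that are \emph{approximately decidable in $\NC$}: a circuit of polynomial size and polylogarithmic depth tells yes-instances from no-instances when given a good approximation of $\D$ (Definition~\ref{def:nc}). Table~\ref{tab} summarizes the bounds.

\begin{table}[h]
\centering\small
\begin{tabular}{llccl}
\toprule
Properties & Verifier & Queries & Communication & Source\\
\midrule
Label-invariant & $\PCond$ & $\polylog N$ & $\tO(\sqrt N)$ & \cite{BBCS26}\\
All & $\PCond$ & $\tO(\sqrt{\log N})$ & $\tO(N)$ & \cite{CG18,Nar21}\\
$\NC$ & samples only & $N^{1-\Omega(1)}$ & $N^{1-\Omega(1)}$ & \cite{HR24}\\
\midrule
$\NC$ & $\PCond$, public coins & $\tO(q)$ & $\tO(N/\sqrt q)$ & Theorem~\ref{thm:upper}\\
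One in $\NC$ & $\Cond$, public coins & $q$ & $\tOm(N/\sqrt q)-q$ & Theorem~\ref{thm:lower}\\
One in $\NC$ & $\Cond$, unrestricted & $q$ & $\tOm(N/q)-q$ & Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\caption{Statistically sound verification with a constant proximity parameter. A $\Cond$ query may condition on any subset of the domain.}\label{tab}
\end{table}

\begin{theorem}[Informal Version of Theorem~\ref{thm:upper}]
For every $q\le N$, every property that is approximately decidable in $\NC$ has a public-coin proof system with $\tO(q)$ $\PCond$ queries, $\tO(N/\sqrt q)$ communication and $\polylog N$ rounds.
\end{theorem}

Our main result is that this trade-off is optimal.

\begin{theorem}[Informal Version of Theorem~\ref{thm:lower}]
There is an explicit property, approximately decidable in $\NC$, for which the following holds at a constant proximity parameter. Suppose a verifier makes $q$ $\Cond$ queries, exchanges $c$ bits, and sends messages that depend on the answers to at most $q_0$ of its queries. Then
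\[
c+q=\tOm\left(\frac{N}{q_0+\sqrt q}\right).
\]
\end{theorem}

Public-coin verifiers have $q_0=0$. Their worst-case cost $c+q$ is therefore $\widetilde\Theta(N^{2/3})$, whether they condition on pairs or on arbitrary sets. By comparison, every $\NC$ property of $N$-bit \emph{strings} has a public-coin proof of proximity of cost $\tO(\sqrt N)$ \cite{RVW13,RR20}. So the exponent $2/3$ cannot be inherited from a lower bound for strings. It reflects the fact that probabilities can only be estimated.

Taking $q_0=q$ covers every verifier. In particular, with polylogarithmically many queries, sending the whole distribution is optimal up to polylogarithmic factors, and the theorem of \cite{BBCS26} does not extend to general properties. We do not settle the optimal total cost of verifiers that base their messages on many secret samples: our bounds place it between $N^{1/2}$ and $N^{2/3}$.

\subsection{Technical Overview}

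\paragraph{Rounding A Distribution To A String:} We would like to run a proof of proximity on the table of rounded probabilities. With $\tO(N/k)$ communication, such a proof reads $\tO(k)$ entries, and it must read them exactly. An entry at distance $\Delta$ from a rounding boundary takes about $1/\Delta^2$ queries to read. We shift the boundaries at random and let the prover discard the roughly $N/k$ entries with $\Delta<1/k$. The other entries cost $\tO(k)$ queries on average, for $\tO(k^2)$ in total. The proof of proximity might favour expensive entries. To prevent this we use Laplace shifts, for which the rounded table says little about which entries are expensive.

\paragraph{From Verifiers To Formulas:} Our hard distributions encode the biases of $n=N/2$ coins. The biases of a yes-instance are independent and continuously distributed. In a no-instance, their signs form a word of a code that is $\Omega(n)$-wise independent. We turn any protocol into a formula of min and max gates that separates the two cases. The formula has depth $H=\tO(c+q)$, and each leaf is a $\Lambda$-Lipschitz function of one coordinate, with $\Lambda=O(q_0+\sqrt q)$. It remains to prove that $H\Lambda=\tOm(n)$.

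\paragraph{Proving Without Seeing The Input:} To prove that such a formula has a large value, one chooses a child at every max gate. Suppose these choices can be made while a random set $B$ of signs is hidden, opening only a few of them on the way to each leaf. Then the probability of reaching a given leaf is within $e^{-\Omega(H)}$ of a low-degree polynomial in the signs, provided $|B|\gg H$. Low-degree polynomials cannot tell the code from the cube. Evaluating them on codewords gives a signed ``strategy'' that almost never reaches a false leaf, and we show that this is impossible.

\paragraph{Hiding Many Signs:} The heart of the proof is that as many as $n/(\Lambda\polylog n)$ signs can be hidden. A fixed strategy need not survive this. In the protocol above, for instance, the honest prover's messages depend on the whole rounded table. We therefore hide one sign at a time and re-optimize the strategy after each step. A regularizer makes the optimal strategy vary smoothly with the input. Since a sign can be flipped by moving continuously through equally likely inputs, the optimal strategies for its two values are close on average. We couple them, and open the sign only when the coupling fails.

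\subsection{Other Related Work}

\paragraph{Interactive Proofs For Distribution Testing:} Herman and Rothblum treat label-invariant properties with samples alone \cite{HR22}, and general properties with computational soundness \cite{HR25}. Their statistically sound protocol \cite{HR24} is the closest precedent for our upper bound. Canonne et al.\ \cite{CPSTY26} show that some farness claims need only constantly many samples.

\paragraph{Proofs Of Proximity:} We use the protocol of \cite{RVW13,RR20} as a black box. Kalai and Rothblum \cite{KR15} showed that it is essentially optimal under a cryptographic assumption, and Wood \cite{Woo26} adapted their argument to the quantum setting. Lower bounds for interactive proofs with queries also arise in oracle separations such as \cite{OP26}.

\paragraph{Conditional Oracles:} These were introduced in \cite{CFGM16,CRS15}. Chakraborty et al.\ \cite{CFGM16} encoded strings as distributions to show that general properties need $\Omega(N)$ conditional queries without a prover. Our encoding is a continuous variant of theirs.

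\paragraph{Sources Of Our Techniques:} Evaluating a protocol by its game tree is standard \cite{GH98}. Section~\ref{sec:fool} applies a signed weighting to a Karchmer--Wigderson partition \cite{KW90}, in the spirit of Razborov's matrix method \cite{Raz90}. It uses noise to damp high degrees, as in \cite{HLV18}. Regularized strategies for sequential games appear in \cite{HGPS10}. Random rounding and the quadratic cost of reading many coins consistently are familiar from replicability \cite{HIKLY24}, and Laplace shifts come from differential privacy \cite{DMNS06}.

\section{Preliminaries}

\paragraph{General Notation}
We write $\D[i]$ for the mass of $i$, $\dist$ for Hamming distance, and $\T=\mathbb R/\mathbb Z$. Distance from a property is total variation distance. A set $C\subseteq\{0,1\}^n$ is \emph{$t$-wise independent} if any $t$ bits of a uniformly random member are uniform. A polynomial of degree at most $t$ then has the same mean on $C$ as on $\{0,1\}^n$. For $f\colon\{0,1\}^n\to\mathbb R$, we write $f^{\le d}$ for its Fourier truncation to degree $d$, and $\|f\|_2^2=\E f^2$ under the uniform distribution. Throughout, $N$ is sufficiently large.

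\paragraph{Oracle Access Models}
A $\Cond$ query names a set $S$ and returns a sample of $\D$ conditioned on $S$. It fails if $\D[S]=0$. In a $\PCond$ query, $S$ must be a pair or the whole domain.

\paragraph{Proof Systems}
A proof system for $(\Yes,\No)$ accepts each $\D\in\Yes$ with probability at least $2/3$ for some prover, and each $\D\in\No$ with probability at most $1/3$ for every prover. Verifying $\Pi$ with proximity $\tau$ means that $\Yes=\Pi$ and $\No$ consists of the distributions at distance more than $\tau$ from $\Pi$. We write $q\ge1$ for the number of queries, including samples, and $c$ for the total number of bits exchanged. The bits exchanged so far determine who speaks next. We do not restrict running time.

A query is \emph{early} if it is made before the interaction ends, and $q_0$ bounds the number of early queries. A verifier whose messages do not depend on the oracle can postpone all its queries, so that $q_0=0$. This includes \emph{public-coin} verifiers, whose messages are fresh random bits.

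\begin{definition}[Approximate Decidability]\label{def:nc}
The problem $(\Yes,\No)$ is \emph{$\rho$-decidable in $\NC$} if there is a Boolean circuit of size $\poly N$ and depth $\polylog N$ with the following behaviour. Its input is a vector $v\in[0,1]^N$ whose entries are multiples of $N^{-10}$. It accepts if $\|v-\D\|_1\le\rho$ for some $\D\in\Yes$, and it rejects if $\|v-\D\|_1\le\rho$ for some $\D\in\No$.
\end{definition}

This covers tolerant verification of any property whose distance can be approximated in $\NC$, with $\rho$ proportional to the gap between the two proximity parameters.

\subsection{Useful Tools}

\begin{theorem}[Proofs Of Proximity {\cite{RR20}}]\label{thm:ipp}
Let $\mathcal K$ be a circuit on $m$ input bits, of size $\poly m$ and depth $\polylog m$, known to both parties, and let $0<d\le m$. There is a public-coin protocol with $\polylog m$ rounds and $(d+1)\polylog m$ communication in which the verifier reads $(m/d)\polylog m$ bits of the input $v$. If $\mathcal K(v)=1$, the honest prover is accepted with probability at least $0.9$. If $v$ differs in more than $d$ bits from every string that $\mathcal K$ accepts, every prover is accepted with probability at most $0.1$.
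\end{theorem}

The result is stated in \cite{RR20} for logspace-uniform pair languages. The form above follows by giving $\mathcal K$ as the explicit input to a universal circuit.

\begin{theorem}[Burkholder's Inequality {\cite{Bur84}}]\label{thm:burk}
Let $M_0,\dots,M_K$ be a real martingale, let $h_k\in[-1,1]$ be determined at time $k-1$, and let $0<\eta\le1$. Then $\|\sum_kh_k(M_k-M_{k-1})\|_{1+\eta}\le\eta^{-1}\|M_K\|_{1+\eta}$.
\end{theorem}

\begin{lemma}[Codes]\label{lem:code}
For infinitely many $n$ there is an $(n/100)$-wise independent code $C\subseteq\{0,1\}^n$, with $|C|\le2^{n/4}$ and minimum distance at least $n/20$, such that $s\mapsto\min(\dist(s,C),n/200)$ is computable in $\NC$.
\end{lemma}

\begin{proof}
Let $\mathbb F$ be the field of size $2^{16}$. For infinitely many $m$, there is a curve over $\mathbb F$ with more than $m$ rational points and genus $g\le m/100$ \cite{GS96}. Its one-point codes $C_a\subseteq\mathbb F^m$, for $2g\le a<m$, have the following standard properties \cite{Sti09}. The dimension is $a+1-g$. Nonzero words have at most $a$ zeros. Any $a-2g+1$ symbols of a random word are uniform. Coordinatewise products satisfy $C_a*C_a\subseteq C_{2a}$. These codes can be constructed in polynomial time \cite{SAKSD01}.

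Take $a=\lfloor m/5\rfloor$ and let $C$ be $C_a$ written in binary, so $n=16m$. Only the last claim needs an argument, and we recall the decoder of \cite{SV90}. Suppose $s$ differs from $y\in C_a$ in at most $m/10$ symbols. By counting dimensions, some nonzero $f\in C_a$ vanishes on the errors, and then $f*s\in C_{2a}$. Conversely, for any nonzero $f\in C_a$ with $f*s\in C_{2a}$, the word $f*(s-y)\in C_{2a}$ has weight less than $m-2a$, so it is zero. Thus $s$ agrees with $y$ on the support of $f$, which has more than $a$ symbols and determines $y$. Decoding amounts to solving two linear systems, which is in $\NC$ \cite{BGH82,Mul87}. We then compare the result with $s$.
\end{proof}

\section{Lower Bounds For Conditional Verifiers}

We first prove a lower bound for formulas, and then reduce verifiers to formulas.

\begin{definition}[Lipschitz Formulas]
For $H,\Lambda\ge1$, an \emph{$(H,\Lambda)$-formula} is a binary tree of depth at most $H$ whose gates are $\min$ and $\max$. Each leaf $\ell$ carries a function $g_\ell\colon\T^n\to[0,1]$ that depends on at most one coordinate and is $\Lambda$-Lipschitz in it. The formula computes a function $F\colon\T^n\to[0,1]$.
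\end{definition}

\subsection{A Restriction Lemma For Lipschitz Formulas}

Fix an $(H,\Lambda)$-formula $F$, and set
\[
\beta=200H,\qquad\eta=1/\log_2(n+2).
\]

\paragraph{The game.} Let $B\subseteq[n]$ and $x\in\T^n$. The \emph{hidden point} is $x+r/2$, where $r\in\{0,1\}^n$ is uniform on $B$ and zero elsewhere. A player who knows $x$ and $B$ starts at the root of $F$. On each turn she does one of two things.
\begin{itemize}
\item She \emph{opens} an unopened $i\in B$, learns $r_i$, and stays where she is.
\item She \emph{advances}. At a max gate she moves to a child of her choice. At a min gate the game continues separately at both children. At a leaf she stops.
\end{itemize}
The game is a finite tree that depends only on $F$ and $B$. Its \emph{turn nodes} have at most $n+2$ children. Its \emph{split nodes}, which follow each opening and each advance at a min gate, have two children.

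A \emph{play} $\pi$ is a path from the root of this tree to a terminal node. If $\pi$ makes $R$ openings and ends at the leaf $\ell$ of $F$, its \emph{cost} is
\[
z_\pi(x)=2^{R}\cdot\E_r\bigl[e^{-\beta g_\ell(x+r/2)}\bigm|\text{the bits opened in }\pi\bigr].
\]
A strategy $a$ gives a distribution $a(\cdot\mid v)$ on the children of each turn node $v$. The \emph{weight} $a_v$ of a node is the product of the probabilities of the player's moves on the way to it. The weight $a_\pi$ of a play is that of its last node. Define the regularized value
\[
Z_B(x)=\min_a\sum_\pi a_\pi^{1+\eta}z_\pi(x).
\]
It can be computed bottom-up. Terminal nodes have value $z_\pi(x)$. A split node has value $Z_v=\sum_wZ_w$, where $w$ ranges over its children. At a turn node, minimizing $\sum_wa(w\mid v)^{1+\eta}Z_w$ gives
\begin{equation}\label{eq:rec}
Z_v=\Bigl(\sum_wZ_w^{-1/\eta}\Bigr)^{-\eta},\qquad a(w\mid v)=(Z_v/Z_w)^{1/\eta}.
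\end{equation}

\begin{lemma}[Hiding One More Coordinate]\label{lem:one}
For every $B$ and uniform $x\in\T^n$,
\[
\sum_{i\notin B}\E_x\bigl[\ln Z_{B\cup\{i\}}(x)-\ln Z_B(x)\bigr]\le21\beta\Lambda/\eta^2 .
\]
\end{lemma}

\begin{proof}
In the game for $B$, let $a(x)$ be the optimal strategy \eqref{eq:rec}. Consider the random walk down the game tree that moves from $v$ to $w$ with probability $a(w\mid v)$ at turn nodes and $Z_w/Z_v$ at split nodes. By \eqref{eq:rec} we have $a(w\mid v)=a(w\mid v)^{1+\eta}Z_w/Z_v$. Hence the walk produces the play $\pi$ with probability
\begin{equation}\label{eq:flow}
P_x(\pi)=a_\pi(x)^{1+\eta}z_\pi(x)/Z_B(x).
\end{equation}
Let $\phi_i(x)$ be the probability that it ends at a leaf that depends on coordinate $i$, and put $\psi_i=\phi_i^{1/(1+\eta)}$. Since $\sum_i\phi_i\le1$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\sum_i\psi_i(x)\le n^{\eta}\le2 .
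\end{equation}
Fix $i\notin B$, and write $\partial$ for the derivative in $x_i$. All the functions that we differentiate are Lipschitz, so we may differentiate almost everywhere and integrate back.

\medskip\noindent\textbf{Step 1: The optimal strategy is stable.}
Let $X=\partial\ln z_\pi$ and $Y=\partial\ln a_\pi$, where $\pi\sim P_x$. We have $|X|\le\beta\Lambda$, and $X=0$ unless the final leaf depends on coordinate $i$. Therefore
\[
\E|X|\le\|X\|_{1+\eta}\le\beta\Lambda\psi_i(x).
\]
Let $v_0,v_1,\dots$ be the nodes of the walk, which stays put once it terminates, and let $M_k=\partial\ln Z_{v_k}$. Differentiating the recursion shows that, at both kinds of node, $\partial\ln Z_v$ is the average of $\partial\ln Z_w$ over one step of the walk. So $(M_k)$ is a martingale that starts at $\partial\ln Z_B=\E X$ and ends at $X$. By \eqref{eq:rec},
\[
Y=-\frac1\eta\sum_{k:\ v_{k-1}\text{ is a turn node}}(M_k-M_{k-1}).
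\]
Theorem~\ref{thm:burk} gives $\E|Y|\le\eta^{-2}\beta\Lambda\psi_i(x)$. By \eqref{eq:flow}, $\partial\ln P_x(\pi)=(1+\eta)Y+X-\E X$. So the quantity $h_\pi(x)=|\partial\ln a_\pi|+|\partial\ln P_x(\pi)|$ satisfies
\begin{equation}\label{eq:speed}
\sum_\pi P_x(\pi)h_\pi(x)\le3\E|Y|+2\E|X|\le5\eta^{-2}\beta\Lambda\psi_i(x).
\end{equation}

\medskip\noindent\textbf{Step 2: Comparing the two values of the new bit.}
For $\theta\in[0,1]$, let $x^\theta$ be $x$ with $\theta/2$ added to coordinate $i$. A superscript $\theta$ denotes evaluation at $x^\theta$. Put
\[
J=\beta\Lambda\cdot\frac12\int_0^1\psi_i(x^\theta)\,d\theta,\qquad m_v=\min(a_v^0,a_v^1),\qquad\eps_j=\sum_\pi P^j(\pi)\Bigl(1-\frac{m_\pi}{a_\pi^j}\Bigr)\quad(j=0,1).
\]
Step 1 gives $|\ln Z_B^1-\ln Z_B^0|\le J$. We claim that $\eps_0,\eps_1\le5J/\eta^2$.

Fix $\pi$ and let $I(\theta)=\frac12\int_0^\theta h_\pi(x^{\theta'})\,d\theta'$. Then $P^\theta(\pi)\ge P^0(\pi)e^{-I(\theta)}$ and $m_\pi\ge a_\pi^0e^{-I(1)}$. It follows that
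\[
\frac12\int_0^1P^\theta(\pi)h_\pi(x^\theta)\,d\theta\ \ge\ P^0(\pi)\bigl(1-e^{-I(1)}\bigr)\ \ge\ P^0(\pi)\Bigl(1-\frac{m_\pi}{a_\pi^0}\Bigr).
\]
Summing over $\pi$ and using \eqref{eq:speed} bounds $\eps_0$. Reversing the path bounds $\eps_1$.

\medskip\noindent\textbf{Step 3: Coupling the two strategies.}
We build a strategy for the game with hidden set $B\cup\{i\}$. The player tracks her node $v$ in the game for $B$. Note that $m_v\ge\sum_wm_w$ at turn nodes.
\begin{itemize}
\item While $i$ is unopened, she moves from a turn node $v$ to its child $w$ with probability $m_w/m_v$. With the remaining probability she opens $i$.
\item Once she knows that $r_i=j$, she moves from $v$ to $w$ with probability proportional to $a_w^j-m_w$ (arbitrarily, if these all vanish).
\end{itemize}
We claim that, when $r_i=j$, she arrives at $v$ with $i$ unopened with weight $m_v$, and with $i$ opened with total weight $a_v^j-m_v$. This holds at the root and is preserved at split nodes. At a turn node, the opened weight after the possible opening of $i$ is
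\[
(a_v^j-m_v)+\Bigl(m_v-\sum_wm_w\Bigr)=\sum_w(a_w^j-m_w),
\]
so the claim holds at the children.

Each play $\pi$ of the old game corresponds to several plays of the new one. The version that never opens $i$ has weight $m_\pi$ and cost $(z_\pi^0+z_\pi^1)/2$. The versions that open $i$ and see $j$ each cost $2z_\pi^j$. Their weights sum to $a_\pi^j-m_\pi$, so the $(1+\eta)$-th powers of their weights sum to at most $(a_\pi^j-m_\pi)(a_\pi^j)^\eta$. Using \eqref{eq:flow},
\[
Z_{B\cup\{i\}}(x)\le\frac12\sum_{j=0}^1\sum_\pi(a_\pi^j)^{1+\eta}z_\pi^j\Bigl(1+4\Bigl(1-\frac{m_\pi}{a_\pi^j}\Bigr)\Bigr)=\frac12\sum_{j=0}^1Z_B^j\,(1+4\eps_j).
\]
By Step 2, $\ln Z_{B\cup\{i\}}(x)-\ln Z_B(x)\le J+20J/\eta^2\le21J/\eta^2$. If $x$ is uniform then so is each $x^\theta$, and hence $\E J=\beta\Lambda\,\E\psi_i/2$. Summing over $i$ and applying \eqref{eq:holder} proves the lemma.
\end{proof}

Set $\delta=2^{H+1}e^{-100H}$. Call $(x,B)$ \emph{good} if the player has a deterministic strategy such that, for every leaf $\ell$,
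\[
\Pr_r\bigl[\text{she reaches $\ell$, and either $g_\ell(x+r/2)=0$ or she made more than $2\beta$ openings on the way}\bigr]\le\delta .
\]

\begin{lemma}[Restriction Lemma]\label{lem:restrict}
Suppose $\Pr_x[F(x)=1]\ge0.99$. Let $x$ be uniform, and let $B$ be a uniformly random set of size $b=\lfloor\eta^2n/(5000\Lambda)\rfloor$. Then $(x,B)$ is good with probability at least $0.9$.
\end{lemma}

\begin{proof}
When nothing is hidden, the player can always choose the larger child of a max gate. She then reaches only leaves of value at least $F(x)$. So $Z_\emptyset(x)\le2^He^{-\beta F(x)}$, and $\E\ln Z_\emptyset\le-0.985\beta$. Now add $b\le n/2$ random coordinates one at a time. By Lemma~\ref{lem:one}, each raises the expectation by at most $42\beta\Lambda/(\eta^2n)$. Hence $\E_{x,B}\ln Z_B(x)\le-0.97\beta$.

Next we remove the regularizer. Since $(n+2)^\eta=2$, equation \eqref{eq:rec} gives $Z_v\ge\frac12\min_wZ_w$ at turn nodes. Consider the deterministic strategy that always takes a minimizing child. A play with $R$ openings has at most $H+1+R$ turn nodes. If it is consistent with the strategy, it occurs with probability $2^{-R}$ over $r$. Therefore
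\begin{equation}\label{eq:det}
2^{H+1}Z_B(x)\ \ge\sum_{\pi\text{ consistent}}2^{-R(\pi)}z_\pi(x)\ =\ \E_r\sum_{\ell\text{ reached}}2^{R_\ell}e^{-\beta g_\ell(x+r/2)},
\end{equation}
where $R_\ell$ counts the openings on the way to $\ell$.

Some leaf is always reached, so \eqref{eq:det} implies $\ln Z_B(x)\ge-1.01\beta$. By Markov's inequality, $\ln Z_B(x)\le-\beta/2$ except with probability $0.04/0.51<0.1$. In that case the right side of \eqref{eq:det} is at most $\delta$. The term of a reached leaf is at least $1$ if $g_\ell=0$ or $R_\ell>2\beta$, so $(x,B)$ is good.
\end{proof}

\subsection{Lipschitz Formulas And Bounded Independence}\label{sec:fool}

Write a uniform point of $\T^n$ as $u+s/2$, with $u\in(0,1/2)^n$ and $s\in\{0,1\}^n$ uniform.

\begin{theorem}[Formula Lower Bound]\label{thm:formula}
Let $C\subseteq\{0,1\}^n$ be $t$-wise independent, with $3\le t\le n$. Let $F$ be an $(H,\Lambda)$-formula such that
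\begin{enumerate}
\item $\Pr_x[F(x)=1]\ge0.99$, and
\item $\Pr_u[F(u+y/2)=0\text{ for all }y\in C]\ge0.99$.
\end{enumerate}
Then $H\Lambda=\Omega(t/\log^2n)$.
\end{theorem}

\begin{proof}
Let $d=\lfloor(t-1)/2\rfloor$, and let $b$ be as in Lemma~\ref{lem:restrict}. The conclusion holds if $db<8\beta n$, including when $b=0$. So assume for a contradiction that $db\ge8\beta n$.

By Lemma~\ref{lem:restrict}, we can fix $u$ for which the event in item 2 holds and $(u+s/2,B)$ is good with probability at least $1/2$ over $(s,B)$. From now on we view $F$ and each $g_\ell$ as functions of $s$. Goodness depends only on $B$ and the bits of $s$ outside $B$. For each good choice of these, fix a strategy that witnesses goodness, taking the bits $s_B$ as the hidden bits.

\medskip\noindent\textbf{A polynomial for each leaf.}
Let $A_\ell(s,B)\in\{0,1\}$ indicate that $(s,B)$ is good and the strategy reaches $\ell$. Write $A_\ell=A_\ell'+A_\ell''$, according to whether it does so with at most $2\beta$ openings or with more. A bar denotes averaging over $B$. By goodness, and because these functions take values in $[0,1]$,
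\begin{equation}\label{eq:small}
\|\bar A_\ell''\|_2^2\le\delta,\qquad\|\bar A_\ell\cdot\mathbf 1[g_\ell=0]\|_2^2\le\delta .
\end{equation}
For fixed $B$ and fixed bits outside $B$, the function $A_\ell'$ is a sum of conjunctions of at most $2\beta$ bits of $s_B$. So the Fourier coefficient of $A_\ell'(\cdot,B)$ at $S$ vanishes unless $|S\cap B|\le2\beta$. If $|S|>d$, then $\E|S\cap B|\ge8\beta$, and the Chernoff bound for sampling without replacement gives $\Pr[|S\cap B|\le2\beta]\le e^{-\beta}\le\delta$. By Cauchy--Schwarz and Parseval,
\[
\sum_{|S|>d}\Bigl(\E_B\,\widehat{A_\ell'(\cdot,B)}(S)\Bigr)^2\le\delta\cdot\E_B\sum_S\widehat{A_\ell'(\cdot,B)}(S)^2\le\delta .
\]
Let $f_\ell=\bar A_\ell^{\le d}$. Together with \eqref{eq:small}, this gives $\|f_\ell-\bar A_\ell\|_2\le2\sqrt\delta$, and hence $\|f_\ell\cdot\mathbf 1[g_\ell=0]\|_2\le3\sqrt\delta$. The polynomial $f_\ell^2\cdot\mathbf 1[g_\ell=0]$ has degree at most $2d+1\le t$. Therefore
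\begin{equation}\label{eq:oncode}
\E_{y\in C}\bigl[f_\ell(y)^2\,\mathbf 1[g_\ell(y)=0]\bigr]\le9\delta .
\end{equation}

\medskip\noindent\textbf{The contradiction.}
For $y\in C$, keep at each min gate one child whose value at $y$ is smallest, and keep both children of each max gate. Let $\mathcal L(y)$ be the set of leaves still reachable from the root. Since $F(y)=0$, they all satisfy $g_\ell(y)=0$.

For any values of the hidden bits, a deterministic strategy takes one child of each max gate it reaches and both children of each min gate. So it reaches exactly one leaf of $\mathcal L(y)$. Writing $G(s)=\Pr_B[(s,B)\text{ is good}]$, we obtain, for every $y\in C$, the identity of functions $\sum_{\ell\in\mathcal L(y)}\bar A_\ell=G$. Truncate it to degree $d$, evaluate it at $y$, and average over $C$. By \eqref{eq:oncode},
\[
\frac12\le\E_sG(s)=\E_{y\in C}G^{\le d}(y)\le\sum_\ell\E_{y\in C}\bigl[|f_\ell(y)|\,\mathbf 1[g_\ell(y)=0]\bigr]\le2^H\cdot3\sqrt\delta<\frac12 .\qedhere
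\]
\end{proof}

\subsection{From Verifiers To Formulas}

For $x\in\T^n$, let $p_i=\frac12+\frac14\sin(2\pi x_i)$. For a bias $\alpha$, write $\alpha(1)=\alpha$ and $\alpha(0)=1-\alpha$. Define $\D_x$ on $[n]\times\{0,1\}$ by $\D_x[i,o]=p_i(o)/n$.

\begin{lemma}\label{lem:reduce}
Consider a $\Cond$ verifier on this domain with $c\le n$ bits of communication and $q\le n$ queries, at most $q_0$ of them early. There is an $(H,\Lambda)$-formula $F$ with
\[
H=O((c+q)\log^2n),\qquad\Lambda=O(q_0+\sqrt q),
\]
such that $F(x)=1$ if some prover makes the verifier accept $\D_x$ with probability at least $2/3$, and $F(x)=0$ if no prover achieves more than $1/3$.
\end{lemma}

\begin{proof}
\textbf{Coin flips.} A \emph{flip} of coin $i$ returns $o$ with probability $p_i(o)$. To answer a query $S$, pick a uniformly random index $i$ among those appearing in $S$, flip coin $i$, and repeat until $(i,o)\in S$. The result has the right distribution, and takes at most $4$ flips in expectation. We allow $Q_0=400q_0$ flips during the interaction and $Q=400q$ flips after it. If a limit would be exceeded, the verifier sends zeros from then on and rejects. Let $V(x)$ be the resulting acceptance probability for the best prover. In the two cases of the lemma, $V(x)\ge0.64$ and $V(x)\le1/3$ respectively.

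\medskip\noindent\textbf{An expression for $V$.}
Pad all transcripts to length $c$. Let $T$ be a transcript, and let $\omega$ be a list of early flips and their outcomes. If the prover's bits are those of $T$, the verifier produces $T$ and $\omega$ with probability $w_{T,\omega}\prod_{(i,o)\in\omega}p_i(o)$. Here $w_{T,\omega}$ is the measure of the set of random tapes consistent with $(T,\omega)$, and that set does not depend on $x$. Given $(T,\omega)$, the rest of the computation is therefore a fixed distribution over decision trees of depth $Q$ that flip coins. Let $G_{T,\omega}(p)$ be its acceptance probability. Then $V(x)$ is obtained from the numbers
\begin{equation}\label{eq:value}
\sum_\omega w_{T,\omega}\Bigl(\prod_{(i,o)\in\omega}p_i(o)\Bigr)G_{T,\omega}(p)
\end{equation}
by going up the tree of transcripts, summing over the verifier's bits and maximizing over the prover's bits.

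The acceptance probability of a decision tree is $Q$-Lipschitz in $p$ for the $\ell_\infty$ norm. Apply Hoeffding's inequality over a net of size $O(Q)^n$. This lets us replace each $G_{T,\omega}$ by an average of $\poly n$ trees, with error at most $0.01$ for all $p$.

\medskip\noindent\textbf{Menus.}
Let $\sigma=1/(100(Q_0+\sqrt Q))$. Let $\Gamma\subseteq[1/4,3/4]$ be a grid of size $O(1/\sigma)$ that comes within $\sigma/2$ of every point of this interval. A \emph{menu} $M$ assigns a set $M_i\subseteq\Gamma$ to each coin. Define $V(M)$ by the same expression, with two changes.
\begin{itemize}
\item Each factor $p_i(o)$ in \eqref{eq:value} becomes $\max_{\alpha\in M_i}\alpha(o)$.
\item A tree node that flips coin $i$, and whose children have values $v_0,v_1$, gets the value $\max_{\alpha\in M_i}(\alpha(0)v_0+\alpha(1)v_1)$.
\end{itemize}
Empty maxima are zero.

Suppose that every $M_i$ is nonempty and lies within $\sigma$ of $p_i$. Each product in \eqref{eq:value} then changes by a factor between $(1-4\sigma)^{Q_0}\ge0.96$ and $(1+4\sigma)^{Q_0}\le1.05$. The new value of a tree is its acceptance probability when the bias at each node is moved by at most $\sigma$. The Kullback--Leibler divergence between the two distributions of paths is at most $6Q\sigma^2$, so by Pinsker's inequality the value changes by at most $0.02$. For each prover strategy, the original probabilities of the pairs $(T,\omega)$ sum to one. Hence
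\[
0.96\,(V(x)-0.03)\le V(M)\le1.05\,(V(x)+0.03).
\]
So $V(M)\ge0.58$ in the first case of the lemma, and $V(M)\le0.39$ in the second.

\medskip\noindent\textbf{A monotone formula.}
The expression $V(M)$ is built from the constants $0$ and $1$ by binary sums, binary maxima, multiplication by constants in $[0,1]$, and multiplication by the Boolean variables $[\alpha\in M_i]$. There are at most $(2n+1)^{Q_0}$ lists $\omega$, so its depth is $H_0=O((c+q)\log n)$.

Round the result of every operation down to a grid consisting of $0$ and the powers of $1+1/(100H_0)$ in $[2^{-H_0}/200,\,2^{H_0}]$. This grid has $O(H_0^2)$ points. By induction on depth, the rounded result lies between $0.99V(M)-0.01$ and $V(M)$. All the operations are monotone. So the statement that a rounded value is at least a given threshold is an OR of $\poly H_0$ ANDs of such statements about its arguments. We obtain a monotone Boolean formula $\Phi$ in the variables $[\alpha\in M_i]$, of depth $O(H_0\log H_0)$, that accepts when $V(M)\ge0.58$ and rejects when $V(M)<1/2$.

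Finally, replace AND by $\min$, OR by $\max$, and the variable $[\alpha\in M_i]$ by
\[
g_{i,\alpha}(x)=\min\{1,\max\{0,\,2-2|p_i-\alpha|/\sigma\}\},
\]
which is $O(1/\sigma)$-Lipschitz. Then $F(x)=1$ exactly when $\Phi$ accepts the menu $M_i=\{\alpha:g_{i,\alpha}(x)=1\}$. Likewise, $F(x)=0$ exactly when $\Phi$ rejects the menu $M_i=\{\alpha:g_{i,\alpha}(x)>0\}$. In both menus, each $M_i$ is nonempty and within $\sigma$ of $p_i$.
\end{proof}

\subsection{The Hard Property}

Let $C$ be the code of Lemma~\ref{lem:code}, and set $N=2n$, $\kappa=1/200$, $\tau=10^{-6}$ and $\zeta=\tau/10$. For a vector $v$ on $[n]\times\{0,1\}$, define its \emph{signs} by $s(v)_i=\mathbf 1[v_{i,0}>v_{i,1}]$, and its $i$-th \emph{margin} as $n|v_{i,0}-v_{i,1}|$. Let $\Pi$ consist of the distributions $\D$ such that
\begin{enumerate}
\item $\D[i,0]+\D[i,1]=1/n$ for every $i$,
\item at most $3\zeta n$ margins are smaller than $\zeta$, and
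\item $\dist(s(\D),C)\ge\kappa n$.
\end{enumerate}
If $\D$ is viewed as a distribution of labelled examples, the last condition says that its optimal classifier is far from a fixed class of classifiers.

\begin{theorem}[Lower Bound]\label{thm:lower}
The problem of verifying $\Pi$ with proximity $\tau$ is $\zeta^2$-decidable in $\NC$. Every proof system for it with $c$ bits of communication and $q$ $\Cond$ queries, at most $q_0$ of them early, satisfies
\[
c+q=\Omega\left(\frac{N}{(q_0+\sqrt q)\log^4N}\right).
\]
\end{theorem}

\begin{proof}
The distribution $\D_{u+s/2}$ has signs $s$. Its margins $\frac12|\sin2\pi u_i|$ are independent, and each is smaller than a given $\gamma$ with probability at most $2\gamma$. Since $|C|\le2^{n/4}$, a uniform $x$ has $\D_x\in\Pi$ with probability $1-o(1)$.

With probability $1-o(1)$ over $u$, at most $\kappa n/2$ margins are smaller than $\kappa/5$. Fix such a $u$, any $y\in C$ and any $\D'\in\Pi$. The signs of $\D'$ and $\D_{u+y/2}$ differ at $\kappa n$ or more indices. Each such index contributes to their $\ell_1$ distance at least its margin in $\D_{u+y/2}$ divided by $n$. Their total variation distance is thus at least $\kappa^2/20>\tau$. We may assume $c,q\le n$. The formula of Lemma~\ref{lem:reduce} then satisfies both hypotheses of Theorem~\ref{thm:formula}, which gives the bound.

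It remains to prove decidability. Let $\rho=\zeta^2$. The circuit accepts $v$ if
\[
\sum_i|v_{i,0}+v_{i,1}-1/n|\le\rho\qquad\text{and}\qquad\dist(s(v),C)\ge(\kappa-4\zeta)n .
\]
This test is in $\NC$ by Lemma~\ref{lem:code}. If $\|v-\D\|_1\le\rho$ with $\D\in\Pi$, then the signs differ in at most $3\zeta n+\rho n/\zeta=4\zeta n$ places, so $v$ is accepted.

Conversely, let $v$ be accepted. Rescale each pair to mass $1/n$, and raise each margin to at least $\zeta$, keeping the signs. If the signs are closer than $\kappa n$ to a codeword, swap the entries of at most $4\zeta n+1$ pairs to move them to distance $\lceil\kappa n\rceil$ from it. By the minimum distance of $C$, the result lies in $\Pi$. The total $\ell_1$ change is at most $\rho+\zeta+8\zeta+2/n\le10\zeta$. So every distribution within $\ell_1$ distance $\rho$ of $v$ has distance less than $\tau$ from $\Pi$.
\end{proof}

\section{Interactive Proofs For General Properties}

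In this section, $\tO$ hides factors polynomial in $\log N$ and $1/\rho$. For domain elements $i$ and $a$, let $\theta(i,a)=\D[i]/(\D[i]+\D[a])$, with $0/0=1/2$. This is the probability that a query to $\{i,a\}$ returns $i$. When $i=a$ we simulate the query by a fair coin. The verifier rejects if any query fails.

\subsection{Estimating The Mass Of A Point}

The following procedure is a variant of the neighbourhood estimation of \cite{CRS15}.

\begin{lemma}\label{lem:mass}
Given an element $a$, a nonempty set $S$ and $\gamma,\eps,\delta\in(0,1)$, a procedure \texttt{Mass} makes $O(\log(2/\delta)/(\gamma\eps^2))$ $\PCond$ queries and, with probability at least $1-\delta$, behaves as follows. It outputs either $\bot$ or a positive number in $(1\pm\eps)\D[a]$. It does not output $\bot$ if some $S'\subseteq S$, with $\D[S']\ge\gamma$ and $|S'|\ge\gamma|S|$, has all its masses within a factor $3$ of $\D[a]$.
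\end{lemma}

\begin{proof}
Since $\D[i](1-\theta(i,a))=\D[a]\theta(i,a)$, the numbers
\[
u_1=\sum_{i\in S}\D[i]\,\theta(i,a)(1-\theta(i,a)),\qquad u_2=\frac1{|S|}\sum_{i\in S}\theta(i,a)^2
\]
satisfy $u_1=\D[a]\,|S|\,u_2$. Each is the probability of an event that can be observed by drawing $i$ (from $\D$, or uniformly from $S$) and querying $\{i,a\}$ twice. Estimate both. Output $\bot$ if either estimate is below $\gamma/32$, and otherwise output $\hat u_1/(|S|\hat u_2)$. If $S'$ exists, then $u_1,u_2\ge\gamma/16$. The claims follow from the Chernoff bound.
\end{proof}

\subsection{A Proof System For Every Approximately Decidable Property}

Let $1\le k\le\sqrt N$ and $1/N\le\rho\le1$. Set
\[
\eps=\frac\rho{100},\quad L=\Bigl\lceil\log_2\frac N\eps\Bigr\rceil,\quad\lambda=\frac kN,\quad\gamma=\frac\eps{2Lk},\quad\sigma=\frac\eps{100Lk},\quad w=\frac\eps{\log^2N}.
\]
A \emph{shift} is an array $\xi\in\mathbb R^{N\times L}$ whose entries have absolute value at most $\log^2N-1$. Both parties hold a list $\Xi$ of $O(N\log N)$ shifts, which we fix in the proof. The verifier has a budget of $\tO(k^2)$ queries, and rejects rather than exceed it.

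\begin{framed}
\centerline{\textbf{Proof System For General Properties}}
\begin{enumerate}
\item \textbf{Verifier $\leftarrow$ Prover:} Send the following, with all claimed masses positive multiples of $N^{-10}$.
\begin{itemize}
\item Disjoint sets of \emph{listed} elements, at most $N/k$ elements in all, with claimed masses that sum to at most $1$.
\item \emph{Anchors} $a_j$, for $j$ in a subset of $[L]$, with claimed masses $\tilde p_j\le2\lambda$.
\item The index of a shift $\xi\in\Xi$, and a set of at most $\eps N/k$ \emph{discarded} elements.
\end{itemize}
This message and $\D$ determine a vector $v$. Put $z_{ij}=\lfloor\theta(i,a_j)/w+\xi_{ij}\rfloor$. If $i$ is listed, $v_i$ is its claimed mass. If $i$ is neither listed nor discarded, take the first $j$ with $wz_{ij}\in[1/4,3/4]$, and let
\[
v_i=\tilde p_j\cdot\frac{wz_{ij}}{1-wz_{ij}},
\]
rounded down to a multiple of $N^{-10}$. In all remaining cases, $v_i=0$.

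\item \textbf{Verifier $\leftrightarrow$ Prover:} Run the interaction of Theorem~\ref{thm:ipp} on $v$, with $d=\eps N/k$ and the following circuit $\mathcal K$. It overwrites the listed entries with their claimed masses. It then checks that all other entries are at most $6\lambda$, that the entries sum to at least $1-12\eps$, and that the circuit of Definition~\ref{def:nc} accepts.

\item \textbf{Verifier Computation:} Run \texttt{Mass} on each anchor, with $S=[N]$. If any elements are listed, also run it on $\lceil5/\eps\rceil$ of them, drawn in proportion to their claimed masses, with $S$ the set containing the element. Reject unless every run outputs at least $1-\eps$ times the claimed mass.

\item \textbf{Verifier Computation:} Read the entries of $v$ that the proof of proximity asks for, and accept if it accepts. To find $z_{ij}$, estimate $\theta(i,a_j)/w+\xi_{ij}$ to within $2^{-r}$ for $r=1,\dots,\lceil\log_2(8/\sigma)\rceil$, stopping once the confidence interval contains no integer. Reject if this never happens.
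\end{enumerate}
\end{framed}

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $(\Yes,\No)$ be $\rho$-decidable in $\NC$, with $\rho$ and $k$ as above. The protocol is a public-coin proof system for it with $\tO(k^2)$ $\PCond$ queries, $\tO(N/k)$ communication and $\polylog N$ rounds.
\end{theorem}

\begin{proof}
At a logarithmic cost, all the estimates in Steps 3 and 4 meet their guarantees except with probability $0.01$. For every shift we have $|wz_{ij}-\theta(i,a_j)|\le\eps$. The derivative of $\ln\frac{\theta}{1-\theta}$ is at most $6$ on $[0.24,0.76]$. So whenever $\D[a_j]>0$ and $wz_{ij}\in[1/4,3/4]$,
\begin{equation}\label{eq:ratio}
e^{-6\eps}\frac{\D[i]}{\D[a_j]}\le\frac{wz_{ij}}{1-wz_{ij}}\le e^{6\eps}\frac{\D[i]}{\D[a_j]}.
\end{equation}

\medskip\noindent\textbf{Soundness:}
Let $\D\in\No$ and fix the first message. Call a claimed mass \emph{inflated} if it exceeds $1+3\eps$ times the true mass. Step 3 rejects any inflated claim that it examines. So it rejects with probability at least $0.9$ if some anchor's claim is inflated, or if the inflated claims of listed elements sum to more than $\eps$.

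Otherwise, \eqref{eq:ratio} gives $v_i\le(1+10\eps)\D[i]$ for every unlisted $i$, and so $\sum_i(v_i-\D[i])_+\le11\eps$. Suppose that $\mathcal K$ accepts a string within $d$ bits of $v$, and let $v'$ be that string after overwriting. The unlisted entries of both $v$ and $v'$ lie in $[0,6\lambda]$, so $\|v-v'\|_1\le6\lambda d=6\eps$. Therefore
\[
\|v'-\D\|_1=2\sum_i(v_i'-\D[i])_++1-\sum_iv_i'\le34\eps+12\eps\le\rho .
\]
This contradicts Definition~\ref{def:nc}. Hence no such string exists, and the verifier accepts with probability at most $0.11$.

\medskip\noindent\textbf{Completeness:}
Let $\D\in\Yes$, and let $\bar\D$ be $\D$ rounded down to multiples of $N^{-10}$. The honest prover uses only $\bar\D$. For $j\in[L]$, let $B_j=\{i:2^{-j}<\bar\D[i]\le2^{1-j}\}$. Call this bucket \emph{relevant} if $\bar\D[B_j]\ge\eps/L$. The relevant buckets have total $\bar\D$-mass at least $1-3\eps$.

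The prover lists each relevant bucket with $2^{-j}\ge\lambda$. It picks an anchor $a_j$ from each other relevant bucket, which has at least $(\eps/L)/(2\lambda)=\gamma N$ elements. All claimed masses are taken from $\bar\D$. By Lemma~\ref{lem:mass}, Step 3 passes.

Define $\bar\theta$ from $\bar\D$ as $\theta$ was defined from $\D$. Given a shift, let $\Delta_{ij}$ be the distance from $\bar\theta(i,a_j)/w+\xi_{ij}$ to the nearest integer. The prover discards every $i$ that has $\Delta_{ij}<\sigma$ for some $j$. Anchors have mass at least $\eps/(2N)$, so $|\theta(i,a_j)-\bar\theta(i,a_j)|\le w\sigma/2$. Consequently, for each $i$ that is not discarded, $\theta$ and $\bar\theta$ give the same $z_{ij}$, and Step 4 finds it with $\tO(\Delta_{ij}^{-2})$ queries.

Suppose that at most $\eps N/k$ elements are discarded. Those lying in unlisted relevant buckets have total $\bar\D$-mass at most $2\eps$. Every other element of a relevant bucket is either listed or within a factor $2$ of an anchor, and so has $v_i\ge(1-7\eps)\bar\D[i]$. Thus $\sum_iv_i\ge1-12\eps$. As in the soundness proof, $\|v-\D\|_1\le\rho$, and therefore $\mathcal K(v)=1$.

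\medskip\noindent\textbf{Choosing the shifts:}
Fix $\bar\D$, and draw the $\xi_{ij}$ independently with density $\frac12e^{-|\xi|}$. With probability $1-o(1)$, the result is a shift. Condition on the integer parts of all the numbers $\bar\theta(i,a_j)/w+\xi_{ij}$. Their fractional parts remain independent. Each has density at most $e$, because the Laplace density varies by at most a factor $e$ on a unit interval. So the expected number of discarded elements is at most $2e\sigma NL\le0.06\,\eps N/k$.

Now condition also on the set of pairs with $\Delta_{ij}<\sigma$. For every other pair, the fractional part has density at most $3$, and hence
\[
\E\bigl[\Delta_{ij}^{-2}\bigr]\le6/\sigma=\tO(k).
\]
The conditioning fixes both $v$ and $\mathcal K$. So the entries read in an honest proof of proximity are independent of the remaining randomness in $\xi$. There are $\tO(k)$ such entries, each involving at most $L$ pairs. Let $W(\xi)$ be the expected sum of $\Delta_{ij}^{-2}$ over the pairs read, where the expectation is over the coins of that proof. Set $W(\xi)=0$ if $\mathcal K(v)=0$. Then $\E_\xi W\le K$ for some $K=\tO(k^2)$ that does not depend on $\bar\D$.

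Say that $\xi$ \emph{suits} $\bar\D$ if it is a shift, it discards at most $\eps N/k$ elements, and $W(\xi)\le10K$. By Markov's inequality, a random $\xi$ suits $\bar\D$ with probability at least $1/2$. There are only $2^{O(N\log N)}$ possible $\bar\D$. So, as in \cite{New91}, some list $\Xi$ of $O(N\log N)$ shifts contains a suitable one for each. The honest prover names a suitable shift. A budget of $\tO(k^2)$ queries then suffices with probability at least $0.9$, and the verifier accepts with probability at least $0.79$.

\medskip\noindent\textbf{Complexity:}
Steps 1 and 2 use $\tO(N/k)$ bits and $\polylog N$ rounds. Step 3 uses $\tO(k)$ queries and Step 4 uses $\tO(k^2)$. The verifier's only messages are the public coins of Step 2.
\end{proof}

\section{Conclusion And Open Problems}

Take $\rho=\zeta^2$ and $\polylog N\le q\le N^{2/3}/\polylog N$. Theorems~\ref{thm:lower} and~\ref{thm:upper} show that the hardest properties that are $\rho$-decidable in $\NC$ need $\widetilde\Theta(N/\sqrt q)$ communication. This holds for $\PCond$ and $\Cond$ verifiers with public coins, and more generally with at most $\sqrt q$ early queries. Several questions remain.
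\begin{enumerate}
\item Can a verifier that bases its messages on more than $\sqrt q$ secret samples do better? Any improvement of $\Lambda$ in Lemma~\ref{lem:reduce} would narrow the gap between $N^{1/2}$ and $N^{2/3}$.
\item Our list of shifts comes from the probabilistic method. Can the protocol be made uniform, with a verifier that runs in time $\tO(N^{2/3})$?
\item Which properties outside the label-invariant class have proofs with polylogarithmically many queries and $N^{1-\Omega(1)}$ communication?
\end{enumerate}

\end{document}
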